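\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\avg}{\frac1N\sum_{i=1}^N}
\newcommand{\nT}[1]{\|#1\|_T}
\newcommand{\dist}{\operatorname{dist}}

\title{Short Convergence Proofs for\\ Federated Group Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated group distributionally robust optimization (FGDRO) trains one model for heterogeneous clients by giving more weight to those with larger losses. Guo and Yang proposed three local-update algorithms for it and analyzed them through long chains of coupled error recursions. We give short, self-contained proofs of their three rates, built on one triangle inequality for moving averages. First, FGDRO-CVaR takes stochastic gradient steps on a nearly tight smooth minorant, which gives $O(1/\epsilon^4)$ communication rounds. This requires each gradient sample to be independent of the threshold test. The original proof uses that independence tacitly, and we show that the theorem is false without it. Second, the normalizer in FGDRO-KL is only a step size, so its estimation error need not be analyzed. This gives $O(1/\epsilon^3)$ rounds, and $O(1/\epsilon^{5/2})$ after retuning. Third, the same proof gives $O(1/\epsilon^3)$ rounds for FGDRO-KL-Adam.
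\end{abstract}

\section{Introduction}
In federated learning, clients train a common model while keeping their data local. When their distributions differ, a small average loss can hide large losses on individual clients. FGDRO guards against this by solving
\begin{equation}\label{eq:general}
\min_w\ \max_{p\in\Delta_N}\ \sum_{i=1}^N p_i\ell_i(w)-\lambda\phi(p),
\qquad \ell_i(w)=\E_{z\sim\D_i}\,\ell(w;z).
\end{equation}
Here $\D_i$ is the distribution of client $i$, $\Delta_N$ is the probability simplex, and $\lambda>0$. We consider two choices of $\phi$. The CVaR constraint $p_i\le 1/K$ selects the $K$ largest losses. The KL regularizer $\sum_i p_i\log(Np_i)$ gives a soft maximum.

Guo and Yang \cite{GY} state one convergence theorem for each of their algorithms (their Theorems 4.3, 5.3 and 6.2). We know of no other proofs of these theorems. Their KL analysis tracks three estimators: $u$ for the local losses, $v$ for a global normalizer, and $m$ for the gradient. Each has its own squared-error recursion, and the recursion for $m$ has six error terms that are bounded separately. The Adam variant then gets a second descent argument. We show that most of this work can be dropped. Table~\ref{tab} compares the analyses.

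\begin{table}[htbp]
\centering
\caption{Communication rounds and samples per client needed for an $\epsilon$-(near) stationary point, and the estimators whose errors are analyzed. Both CVaR rows require the independence discussed in Section~\ref{sec:cvar}.}
\label{tab}
\begin{tabular}{llccc}
\toprule
Algorithm & Analysis & Communication & Samples & Errors analyzed\\
\midrule
FGDRO-CVaR & \cite{GY} & $O(1/\epsilon^4)$ & $O(1/\epsilon^8)$ & $u$\\
 & Theorem~\ref{thm:cvar} & $O(1/\epsilon^4)$ & $O(1/\epsilon^8)$ & $u$\\
\midrule
FGDRO-KL and & \cite{GY} & $O(1/\epsilon^3)$ & $O(1/\epsilon^4)$ & $u,v,m$\\
FGDRO-KL-Adam & Theorems~\ref{thm:kl}, \ref{thm:adam} & $O(1/\epsilon^3)$ & $O(1/\epsilon^4)$ & $u,m$\\
\midrule
FGDRO-KL, retuned & Corollary~\ref{cor} & $O(1/\epsilon^{5/2})$ & $O(1/\epsilon^4)$ & $u,m$\\
\bottomrule
\end{tabular}
\end{table}

We measure every error by its root mean square over the whole run. In this norm a moving average is a contraction that damps martingale noise (Lemma~\ref{lem:ma}). Errors then add by the triangle inequality, and no recursion is ever squared.

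\textbf{For the CVaR constraint}, the objective is a maximum of smooth functions, and each step descends along one that nearly attains the maximum. One correction is necessary. The pseudocode in \cite{GY} uses the same sample to decide whether a client is active and to compute its gradient, while the proof treats that gradient as unbiased given the decision. We prove the stated rate for both natural ways of making it unbiased. Proposition~\ref{prop:counter} shows that the printed version can fail to converge.

\textbf{For KL regularization}, we use the exponential of the objective as the potential. Its gradient contains no normalizer. Dividing by $v$ only rescales the step, so it does not matter whether $v$ estimates anything.

\textbf{For the Adam variant}, the second moment is one more positive rescaling, and the same proof applies.

In summary, we obtain the CVaR rate from a short proximal argument, both KL theorems from a single proof of about a page, and a better communication bound for FGDRO-KL as a by-product. The convergence proofs are complete in Appendices~\ref{app:ma}--\ref{app:adam} and invoke no result of \cite{GY} or of any other paper.

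\section{Related Work}
\paragraph{Federated Group Distributionally Robust Optimization}
The worst-client objective was brought to federated learning in \cite{MSS} and combined with local updates in \cite{DKM}. FedDRO \cite{FedDRO} treats smooth compositional formulations. Bai et al.\ \cite{Bai} recently improved the dependence on $N$ for a method that synchronizes at every step. Ben Issaid et al.\ \cite{IEB} drop the logarithm from the KL objective and optimize the resulting sum with large batches. Their objective is our potential, which we use to analyze algorithms that keep the normalizer.

\paragraph{Compositional and Weakly Convex Optimization}
Moving averages of inner functions are analyzed in \cite{WFL}, and together with gradient momentum in \cite{GRW,WY}. Bounding norms of whole sequences and then closing the loop is the small-gain method, used in distributed optimization by Nedi\'c et al.\ \cite{NOS}. Our proximal step is that of Davis and Drusvyatskiy \cite{DD}, in the form with a dual gap used by Lin et al.\ \cite{LJJ}. The closest centralized analysis for CVaR is by Hu et al.\ \cite{HZY}. Their algorithm reads the loss estimator before updating it, which is our Option I below.

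\paragraph{Federated Adaptive Algorithms}
Reddi et al.\ \cite{Reddi} apply adaptive steps at the server, and Chen et al.\ \cite{CLL} show that naive local adaptive steps can diverge. Treating Adam as momentum with bounded coordinate-wise step sizes follows Guo et al.\ \cite{GXYJY}, as does \cite{GY}. Our drift bound is the standard one for local SGD \cite{Stich}. That momentum reduces client drift, which we use in Corollary~\ref{cor}, is known for average-loss minimization \cite{CHWY}.

\section{Preliminaries}
We write $|\cdot|$ for the Euclidean norm and $\partial$ for the Fr\'echet subdifferential. A function $f$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz, in which case $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle-\frac L2|y-x|^2$.

\begin{definition}
A point $x$ is $\epsilon$-stationary for $f$ if $\dist(0,\partial f(x))\le\epsilon$. It is $\epsilon$-near stationary if it lies within distance $\epsilon$ of an $\epsilon$-stationary point.
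\end{definition}

The symbols $O(\cdot)$ and $\lesssim$ hide deterministic constants. These depend only on the constants in the assumptions and parameter choices, on $\lambda$, and on bounds for the initial values. They do not depend on $R$, $N$, or the number $c$ of Section~\ref{sec:kl}. As in the proofs of \cite{GY}, the parameter orders in their theorems are read as exact orders.

Each algorithm runs $R$ rounds of $I$ local steps, numbered $t=1,\dots,T=RI$. Samples are independent, and all weights $\beta_j$ lie in $[0,1]$. At the end of a round the \emph{shared} variables are overwritten by their averages over clients. Within step $t$, the index $t-1$ refers to the value after any such overwriting. A bar denotes the average over clients, which overwriting does not change. Since all copies of a shared variable agree at the start of a round,
\begin{equation}\label{eq:drift}
\text{if it moves by at most $\gamma$ per step, any two of its values in a round differ by at most $2\gamma I$.}
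\end{equation}
This applies across clients and includes the averages.

For a random sequence $X=(X_t)$, define the Hilbert norm
\[
\nT{X}=\Big(\frac1T\sum_{t=1}^T\E|X_t|^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:ma}
Let $e_t=(1-\beta)e_{t-1}+b_t+\beta\xi_t$, where $0<\beta\le1$, $e_0$ is deterministic, $(b_t)$ is arbitrary, and $(\xi_t)$ is a martingale difference sequence. Then
\[
\nT{e}\le\frac{|e_0|}{\sqrt{\beta T}}+\frac{\nT{b}}{\beta}+\sqrt\beta\,\nT{\xi}.
\]
\end{lemma}

All three algorithms keep the same loss estimator, which is not shared. We denote it and its error by
\begin{equation}\label{eq:u}
u_{i,t}=(1-\beta_1)u_{i,t-1}+\beta_1\ell(w_{i,t-1};z_{i,t}),
\qquad e_{i,t}=u_{i,t}-\ell_i(\bar w_t).
\end{equation}

\begin{lemma}\label{lem:u}
Suppose that $\ell_i$ is $G$-Lipschitz, that $\ell(w;z)$ has variance at most $\sigma^2$, and that $|w_{i,t-1}-\bar w_{t-1}|\le D$ for all $t$. Then
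\[
\nT{e_i}\le\frac{|e_{i,0}|}{\sqrt{\beta_1T}}+\sigma\sqrt{\beta_1}+GD+\frac G{\beta_1}\nT{\bar w_t-\bar w_{t-1}}.
\]
\end{lemma}

\section{FGDRO-CVaR}\label{sec:cvar}
Introduce a scalar threshold $s$ and write $x=(w,s)$. Up to the factor $K/N$, the CVaR problem is to minimize
\begin{equation}\label{eq:cvar}
F(x)=\avg(\ell_i(w)-s)_++\frac KNs=\max_{a\in[0,1]^N}F_a(x),
\qquad F_a(x):=\avg a_i(\ell_i(w)-s)+\frac KNs.
\end{equation}
Algorithm~\ref{alg:cvar} is the method of \cite{GY} with one of two sampling rules:
\begin{itemize}
\item Option I: $k=t-1$ and $z'_{i,t}=z_{i,t}$, so each step uses one sample.
\item Option II: $k=t$, and $z'_{i,t}\sim\D_i$ is a second sample, drawn after all the $z_{j,t}$.
\end{itemize}
The pseudocode printed in \cite{GY} has $k=t$ and $z'_{i,t}=z_{i,t}$.

\begin{algorithm}[htbp]
\caption{FGDRO-CVaR}\label{alg:cvar}
\begin{algorithmic}[1]
\STATE Start every client at $x_0=(w_0,0)$ with $u_{i,0}=0$.
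\FOR{$t=1,\dots,T$, on each client $i$}
\STATE Draw $z_{i,t}\sim\D_i$ and update $u_{i,t}$ by \eqref{eq:u}.
\STATE Let $a_{i,t}\in[0,1]$ be a subgradient of $(\cdot)_+$ at $u_{i,k}-s_{i,t-1}$.
\STATE $d_{i,t}=\big(a_{i,t}\nabla\ell(w_{i,t-1};z'_{i,t}),\ K/N-a_{i,t}\big)$ and $x_{i,t}=x_{i,t-1}-\eta d_{i,t}$.
\STATE If $I$ divides $t$, average $x$ over the clients.
\ENDFOR
\STATE Output $\tilde x=\bar x_t$ for $t$ uniform in $\{1,\dots,T\}$.
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{as:cvar}
Each $\ell(\cdot;z)$ is $G$-Lipschitz and $L$-smooth, $\ell(w;z)$ has variance at most $\sigma^2$ under each $\D_i$, and $F(x_0)-\inf F\le\Delta<\infty$.
\end{assumption}

\noindent\textbf{Remark.} These are the hypotheses of \cite{GY}, where the lower bound on $F$ is used implicitly. They make every $F_a$ both $L$-smooth and $(G+1)$-Lipschitz.

\medskip
The next lemma says that the algorithm descends along a nearly maximal $F_a$.

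\begin{lemma}\label{lem:minorant}
Under Assumption~\ref{as:cvar} and either option, let $x=\bar x_{t-1}$ and $a=(a_{i,t})_i$. Let $\E_t$ condition on everything drawn before the samples $z'_{i,t}$. Then
\[
\E_t\bar d_t=\nabla F_a(x)+O(\eta I),\qquad F(x)-F_a(x)\le\avg|e_{i,k}|+O(\eta I).
\]
\end{lemma}

\begin{theorem}\label{thm:cvar}
Under Assumption~\ref{as:cvar}, let $\eta=\Theta(R^{-3/2})$, $\beta_1=\Theta(1/R)$, $I=\Theta(R)$ and $\hat\rho=2L$. With either option, the point $x'=\arg\min_y\{F(y)+\frac{\hat\rho}2|y-\tilde x|^2\}$ satisfies
\[
\E\dist(0,\partial F(x'))^2\le\hat\rho^2\,\E|\tilde x-x'|^2=O(R^{-1/2}).
\]
\end{theorem}

\noindent\textbf{Remark.} Thus $O(1/\epsilon^4)$ rounds and $O(1/\epsilon^8)$ samples per client suffice. The constant $\hat\rho^2$ is misprinted as $1/\hat\rho$ in \cite{GY}. The following example, which the convergence proofs do not use, shows that the change of sampling rule cannot be avoided.

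\begin{proposition}\label{prop:counter}
Fix $c_1,c_2,c_3>0$, and let $\eta=c_1R^{-3/2}$, $\beta_1=c_2/R$ and $I=\lceil c_3R\rceil$. There are an $\epsilon_0>0$ and an instance satisfying Assumption~\ref{as:cvar} with $G=L=\sigma=\Delta=1$, both independent of $R$, with the following property. For all large $R$, with probability at least $1/2$, the output of Algorithm~\ref{alg:cvar} with $k=t$ and $z'_{i,t}=z_{i,t}$ is not $\epsilon_0$-near stationary.
\end{proposition}

\section{FGDRO-KL}\label{sec:kl}
With KL regularization, \eqref{eq:general} is the minimization of
\[
F(w)=\lambda\log\Big(\avg\exp(\ell_i(w)/\lambda)\Big).
\]
We state Algorithm~\ref{alg:kl} with matrices $P_{i,t}$. They may depend in any way on the samples up to step $t$, provided that they are symmetric with eigenvalues in a fixed compact subinterval of $(0,\infty)$. FGDRO-KL is the case $P_{i,t}=\mathrm{Id}$. (The pseudocode in \cite{GY} omits the $1/\lambda$ in $h_{i,t}$, but its text and proofs include it.) Here the same sample serves for the loss and the gradient, exactly as in \cite{GY}.

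\begin{algorithm}[htbp]
\caption{FGDRO-KL with preconditioners}\label{alg:kl}
\begin{algorithmic}[1]
\STATE Start from $w_0$, $m_0$, $u_{i,0}$ and $v_0>0$.
\FOR{$t=1,\dots,T$, on each client $i$}
\STATE Draw $z_{i,t}\sim\D_i$ and update $u_{i,t}$ by \eqref{eq:u}.
\STATE $v_{i,t}=(1-\beta_2)v_{i,t-1}+\beta_2\exp(u_{i,t}/\lambda)$.
\STATE $h_{i,t}=\dfrac{\exp(u_{i,t}/\lambda)}{v_{i,t}}\nabla\ell(w_{i,t-1};z_{i,t})$ and $m_{i,t}=(1-\beta_3)m_{i,t-1}+\beta_3h_{i,t}$.
\STATE $w_{i,t}=w_{i,t-1}-\eta P_{i,t}m_{i,t}$.
\STATE If $I$ divides $t$, average $w$, $v$ and $m$ over the clients.
\ENDFOR
\STATE Output $\tilde w=\bar w_t$ for $t$ uniform in $\{1,\dots,T\}$.
\end{algorithmic}
\end{algorithm}

We need only the last of the four items in Assumption 5.1 of \cite{GY}.

\begin{assumption}\label{as:kl}
Each $\ell(\cdot;z)$ is $G$-Lipschitz and $L$-smooth, with values in $[0,C_0]$.
\end{assumption}

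Put $\delta=T^{-1/4}$ and choose
\begin{equation}\label{eq:par}
\beta_1,\beta_3=\Theta(\delta^2),\qquad 0\le\beta_2=O(\delta^2),\qquad I=O(1/\delta),\qquad \eta=c\delta^2\quad(0<c\le1).
\end{equation}
Our potential is $\Phi=\lambda\exp(F/\lambda)$. Its gradient is
\begin{equation}\label{eq:Phi}
\nabla\Phi(w)=\avg\exp(\ell_i(w)/\lambda)\nabla\ell_i(w)=\exp(F(w)/\lambda)\nabla F(w).
\end{equation}
Since $0\le F\le C_0$, the potential is bounded and $|\nabla F|\le|\nabla\Phi|$. Both factors of each summand are bounded and Lipschitz, so $\Phi$ is $O(1)$-smooth.

Write $d_t=\avg P_{i,t}m_{i,t}$, so that $\bar w_t=\bar w_{t-1}-\eta d_t$. The key point is that the momentum only has to be close to \emph{some} positive multiple of $\nabla\Phi$.

\begin{lemma}\label{lem:m}
Under Assumption~\ref{as:kl} and \eqref{eq:par}, there are random scalars $\alpha_t$ in a fixed compact subinterval of $(0,\infty)$ such that $r_t=\bar m_t-\alpha_t\nabla\Phi(\bar w_t)$ satisfies
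\[
\nT{r}\lesssim\delta+c\nT{d}.
\]
\end{lemma}

\begin{theorem}\label{thm:kl}
Under Assumption~\ref{as:kl} and \eqref{eq:par}, there is a constant $c_0>0$ such that, for every $c\le c_0$, Algorithm~\ref{alg:kl} satisfies
\[
\E|\nabla F(\tilde w)|^2\lesssim\frac1{c\sqrt{RI}}.
\]
For fixed $c$ and $I=\Theta(R^{1/3})$, the right side is $O(R^{-2/3})$.
\end{theorem}

\noindent\textbf{Remark.} Thus $O(1/\epsilon^3)$ rounds and $O(1/\epsilon^4)$ samples per client suffice. The proof in \cite{GY} also requires $\eta/\beta_3$ to be below a constant, and its constants, like ours, are exponential in $C_0/\lambda$. Our theorem allows even $\beta_2=0$, where $v$ is never updated. Slowing $v$ down permits longer rounds.

\begin{corollary}\label{cor}
For $P_{i,t}=\mathrm{Id}$, the displayed bound of Theorem~\ref{thm:kl} also holds with $\beta_2=O(\delta^{5/2})$ and $I=O(\delta^{-3/2})$. Hence FGDRO-KL needs only $O(1/\epsilon^{5/2})$ rounds, with $O(1/\epsilon^4)$ samples per client.
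\end{corollary}

\section{FGDRO-KL-Adam}
FGDRO-KL-Adam \cite{GY} is Algorithm~\ref{alg:kl} with one more shared variable $q$ and the choice
\[
q_{i,t}=(1-\beta_4)q_{i,t-1}+\beta_4h_{i,t}^2,\qquad
P_{i,t}=\operatorname{diag}\big(\sqrt{q_{i,t}}+\tau\big)^{-1}.
\]
The operations are coordinate-wise, and $q_0\ge0$ and $\tau>0$ are fixed.

\begin{theorem}\label{thm:adam}
Under Assumption~\ref{as:kl} and \eqref{eq:par}, let $I=\Theta(R^{1/3})$ and let $c$ be a sufficiently small constant. For every $\beta_4\in[0,1]$, FGDRO-KL-Adam satisfies
\[
\E|\nabla F(\tilde w)|^2=O(R^{-2/3}).
\]
\end{theorem}

\noindent\textbf{Remark.} The complexities are again $O(1/\epsilon^3)$ rounds and $O(1/\epsilon^4)$ samples per client. The clients may use very different preconditioners. This is harmless because they apply them to nearly the same momentum vector.

\section{Conclusions}
One inequality for moving averages, followed by a descent step, yields all three rates of \cite{GY}. In the KL case, the normalizer and the Adam second moment enter only as step sizes. In the CVaR case, the threshold test is discontinuous and must not see the sample used for the gradient. We leave open whether the bound of Corollary~\ref{cor} holds for Adam steps with arbitrary $\beta_4$.

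\begin{thebibliography}{99}
\bibitem{GY} Z. Guo and T. Yang. Communication-efficient federated group distributionally robust optimization. \emph{NeurIPS}, 2024. arXiv:2410.06369.
\bibitem{Bai} H. Bai, J. Sun, S. Yang, B. Xue, and L. Zhang. Communication-efficient agnostic federated learning via faster convergence and compression. arXiv:2609.36610, 2026.
\bibitem{IEB} C. Ben Issaid, A. Elgabli, and M. Bennis. DR-DSGD: A distributionally robust decentralized learning algorithm over graphs. arXiv:2208.13810, 2022.
\bibitem{CLL} X. Chen, X. Li, and P. Li. Toward communication efficient adaptive gradient method. arXiv:2109.05109, 2021.
\bibitem{CHWY} Z. Cheng, X. Huang, P. Wu, and K. Yuan. Momentum benefits non-IID federated learning simply and provably. \emph{ICLR}, 2024.
\bibitem{DD} D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 29(1), 2019.
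\bibitem{DKM} Y. Deng, M. M. Kamani, and M. Mahdavi. Distributionally robust federated averaging. \emph{NeurIPS}, 2020.
\bibitem{GRW} S. Ghadimi, A. Ruszczy\'nski, and M. Wang. A single timescale stochastic approximation method for nested stochastic optimization. \emph{SIAM J. Optim.}, 30(1), 2020.
\bibitem{GXYJY} Z. Guo, Y. Xu, W. Yin, R. Jin, and T. Yang. Unified convergence analysis for adaptive optimization with moving average estimator. arXiv:2104.14840, 2021.
\bibitem{HZY} Q. Hu, D. Zhu, and T. Yang. Non-smooth weakly-convex finite-sum coupled compositional optimization. \emph{NeurIPS}, 2023. arXiv:2310.03234.
\bibitem{FedDRO} P. Khanduri, C. Li, R. I. Sultan, Y. Qiang, J. Kliewer, and D. Zhu. FedDRO: Federated compositional optimization for distributionally robust learning. arXiv:2311.12652, 2023.
\bibitem{LJJ} T. Lin, C. Jin, and M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. \emph{ICML}, 2020.
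\bibitem{MSS} M. Mohri, G. Sivek, and A. T. Suresh. Agnostic federated learning. \emph{ICML}, 2019.
\bibitem{NOS} A. Nedi\'c, A. Olshevsky, and W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. \emph{SIAM J. Optim.}, 27(4), 2017.
\bibitem{Reddi} S. Reddi et al. Adaptive federated optimization. \emph{ICLR}, 2021.
\bibitem{Stich} S. U. Stich. Local SGD converges fast and communicates little. \emph{ICLR}, 2019.
\bibitem{WY} B. Wang and T. Yang. Finite-sum coupled compositional stochastic optimization: Theory and applications. \emph{ICML}, 2022.
\bibitem{WFL} M. Wang, E. X. Fang, and H. Liu. Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions. \emph{Math. Program.}, 161, 2017.
\end{thebibliography}

\appendix

\section{Analysis of Moving Averages}\label{app:ma}

\subsection{Proof of Lemma~\ref{lem:ma}}
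Set $b_t=\xi_t=0$ for $t\le0$ and unroll the recursion:
\[
e_t=(1-\beta)^te_0+\sum_{j\ge0}(1-\beta)^jb_{t-j}+\beta\sum_{j\ge0}(1-\beta)^j\xi_{t-j}.
\]
Delaying $b$ or $\xi$ does not increase its norm, and different delays of $\xi$ are orthogonal. Apply the triangle inequality to the first sum and Pythagoras to the second, and use $\sum_j(1-\beta)^{2j}\le\sum_j(1-\beta)^j=1/\beta$. \qed

\subsection{Proof of Lemma~\ref{lem:u}}
The error $e_{i,t}$ satisfies the recursion of Lemma~\ref{lem:ma} with $\beta=\beta_1$ and
\[
\xi_t=\ell(w_{i,t-1};z_{i,t})-\ell_i(w_{i,t-1}),\qquad
b_t=\ell_i(\bar w_{t-1})-\ell_i(\bar w_t)+\beta_1\big(\ell_i(w_{i,t-1})-\ell_i(\bar w_{t-1})\big).
\]
Here $\nT{\xi}\le\sigma$ and $|b_t|\le G|\bar w_t-\bar w_{t-1}|+\beta_1GD$. \qed

\section{Analysis of FGDRO-CVaR}

\subsection{Proof of Lemma~\ref{lem:minorant}}
Since $|d_{i,t}|\le G+1$, \eqref{eq:drift} puts $x_{i,t-1}$, $\bar x_{t-1}$ and $\bar x_t$ within $O(\eta I)$ of one another. Under either option, $a$ is determined before the samples $z'_{i,t}$ are drawn. Hence $\E_td_{i,t}=(a_i\nabla\ell_i(w_{i,t-1}),\,K/N-a_i)$, and smoothness gives the first claim.

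The function $y\mapsto y_+-a_iy$ is $1$-Lipschitz and vanishes at $u_{i,k}-s_{i,t-1}$. Its value at $\ell_i(\bar w_{t-1})-\bar s_{t-1}$ is therefore at most $|e_{i,k}|+O(\eta I)$. Averaging over $i$ gives the second claim. \qed

\subsection{Proof of Theorem~\ref{thm:cvar}}
In this proof let $\delta=R^{-1/2}$. Each of $\eta I$, $\eta/\beta_1$, $\sqrt{\beta_1}$, $1/\sqrt{\beta_1T}$ and $1/(\eta T)$ is $O(\delta)$. In particular, Lemma~\ref{lem:u} gives $\nT{e_i}\lesssim\delta$.

Let $\psi(x)=\min_y\{F(y)+L|y-x|^2\}$. The function being minimized is strongly convex by \eqref{eq:cvar}, so it has a unique minimizer $\hat x$. Minimality gives
\begin{equation}\label{eq:prox}
2L(x-\hat x)\in\partial F(\hat x),\qquad F(\hat x)+L|\hat x-x|^2\le F(x).
\end{equation}
The first relation proves the inequality in the theorem. The second shows that $|\hat x-x|\le(G+1)/L$, because $F$ is $(G+1)$-Lipschitz.

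Take $x$ and $a$ as in Lemma~\ref{lem:minorant}. By smoothness of $F_a$, then $F_a\le F$ and \eqref{eq:prox},
\[
\langle\nabla F_a(x),\hat x-x\rangle\le F_a(\hat x)-F_a(x)+\tfrac L2|\hat x-x|^2\le F(x)-F_a(x)-\tfrac L2|\hat x-x|^2.
\]
Use $\hat x$ as a trial point in $\psi(\bar x_t)$ and apply Lemma~\ref{lem:minorant}:
\begin{align*}
\E_t\psi(\bar x_t)&\le F(\hat x)+L\,\E_t|\hat x-x+\eta\bar d_t|^2
=\psi(x)+2L\eta\langle\E_t\bar d_t,\hat x-x\rangle+O(\eta^2)\\
&\le\psi(x)-L^2\eta|\hat x-x|^2+\eta\,O\Big(\delta+\avg|e_{i,k}|\Big).
\end{align*}
Take expectations and sum over $t$. Since $\inf F\le\psi\le F$,
\[
\frac1T\sum_{t=0}^{T-1}\E|\hat{\bar x}_t-\bar x_t|^2\lesssim\frac\Delta{\eta T}+\delta+\avg\Big(\nT{e_i}+\frac{|e_{i,0}|}T\Big)\lesssim\delta.
\]
The summands on the left are bounded, so shifting the range to $1,\dots,T$ costs $O(1/T)$. The shifted average is $\E|x'-\tilde x|^2$. \qed

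\section{Analysis of FGDRO-KL}

\subsection{Proof of Lemma~\ref{lem:m}}\label{app:m}
Moving averages and communication only form convex combinations. So, in turn, $u$ is bounded, $v$ is bounded above and away from zero, and $h$ and $m$ are bounded. It follows that $u$, $v$, $m$ and $w$ each move by $O(\delta^2)$ per step. By \eqref{eq:drift},
\begin{equation}\label{eq:cons}
|w_{i,t-1}-\bar w_{t-1}|+|v_{i,t}-\bar v_t|\lesssim\delta,\qquad |m_{i,t}-\bar m_t|\lesssim\delta.
\end{equation}
Lemma~\ref{lem:u}, with $\sigma=C_0$ and $\eta/\beta_1\lesssim c$, now gives
\begin{equation}\label{eq:e}
\nT{e_i}\lesssim\delta+c\nT{d}.
\end{equation}

Define bounded martingale differences using the weights from before step $t$:
\[
\xi_t=\avg\frac{\exp(u_{i,t-1}/\lambda)}{v_{i,t-1}}\big(\nabla\ell(w_{i,t-1};z_{i,t})-\nabla\ell_i(w_{i,t-1})\big).
\]
The weight $\exp(u/\lambda)/v$ is bounded and Lipschitz on the range in question, so it changes by $O(\delta^2)$ in one step. Therefore
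\begin{equation}\label{eq:h}
\bar h_t-\xi_t=\avg\frac{\exp(u_{i,t}/\lambda)}{v_{i,t}}\nabla\ell_i(w_{i,t-1})+O(\delta^2)
=\frac{\nabla\Phi(\bar w_t)}{\bar v_t}+O\Big(\delta+\avg|e_{i,t}|\Big).
\end{equation}
The second equality replaces $(u_{i,t},v_{i,t},w_{i,t-1})$ by $(\ell_i(\bar w_t),\bar v_t,\bar w_t)$ and uses \eqref{eq:cons} and \eqref{eq:Phi}.

Let $\alpha_0=1$ and $\alpha_t=(1-\beta_3)\alpha_{t-1}+\beta_3/\bar v_t$. These numbers are bounded above and away from zero. Subtracting $\alpha_t\nabla\Phi(\bar w_t)$ from the recursion for $\bar m_t$ gives $r_t=(1-\beta_3)r_{t-1}+b_t+\beta_3\xi_t$, where
\[
b_t=(1-\beta_3)\alpha_{t-1}\big(\nabla\Phi(\bar w_{t-1})-\nabla\Phi(\bar w_t)\big)
+\beta_3\Big(\bar h_t-\xi_t-\frac{\nabla\Phi(\bar w_t)}{\bar v_t}\Big).
\]
The first term is $O(\eta|d_t|)$, and $\eta/\beta_3\lesssim c$. With \eqref{eq:h} and \eqref{eq:e}, this gives $\nT{b}/\beta_3\lesssim\delta+c\nT{d}$. The other two terms in Lemma~\ref{lem:ma} are $O(\delta)$. \qed

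\subsection{Proof of Theorem~\ref{thm:kl}}
The second bound in \eqref{eq:cons} gives $d_t=\bar P_t\bar m_t+O(\delta)$. Put $A_t=(\alpha_t\bar P_t)^{-1}$. This matrix is symmetric, with eigenvalues in a fixed compact subinterval of $(0,\infty)$. By Lemma~\ref{lem:m},
\begin{equation}\label{eq:dir}
\nabla\Phi(\bar w_t)=A_td_t+\zeta_t,\qquad\nT{\zeta}\lesssim\delta+\nT{r}\lesssim\delta+c\nT{d}.
\end{equation}
Since $d_t$ is bounded, the smoothness inequality at $\bar w_t$ gives
\[
\eta\langle\nabla\Phi(\bar w_t),d_t\rangle\le\Phi(\bar w_{t-1})-\Phi(\bar w_t)+O(\eta^2).
\]
Take expectations, sum over $t$, and divide by $\eta T=c/\delta^2$. As $\Phi$ is bounded, the right side becomes $O(\delta^2/c)$. Inserting \eqref{eq:dir} and applying Cauchy--Schwarz yields
\[
\nT{d}^2\lesssim\frac{\delta^2}c+\nT{\zeta}\nT{d}\lesssim\frac{\delta^2}c+\delta\nT{d}+c\nT{d}^2\lesssim\frac{\delta^2}c+c\nT{d}^2.
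\]
The hidden constant does not depend on $c$. For $c\le c_0$ the last term can therefore be absorbed, leaving $\nT{d}^2\lesssim\delta^2/c$. By \eqref{eq:Phi} and \eqref{eq:dir},
\[
\E|\nabla F(\tilde w)|^2\le\nT{\nabla\Phi(\bar w_t)}^2\lesssim\nT{d}^2+\delta^2\lesssim\delta^2/c.
\]
Finally, $I=\Theta(R^{1/3})$ means that $I=\Theta(1/\delta)$ and $\delta^2=\Theta(R^{-2/3})$. \qed

\subsection{Proof of Corollary~\ref{cor}}
The round length entered only through \eqref{eq:cons}. Its second bound is no longer needed, because $d_t=\bar m_t$ exactly. Its first bound still holds. Indeed, \eqref{eq:drift} gives $|v_{i,t}-\bar v_t|\lesssim\beta_2I\lesssim\delta$ and $|m_{i,t}-\bar m_t|\lesssim\beta_3I$. Summing the latter over a round gives $|w_{i,t}-\bar w_t|\lesssim\eta\beta_3I^2\lesssim\delta$. Taking $I=\Theta(\delta^{-3/2})$ and $\delta=\Theta(\epsilon)$ gives $R=T/I=O(\epsilon^{-5/2})$. \qed

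\section{Analysis of FGDRO-KL-Adam}\label{app:adam}
\begin{proof}[Proof of Theorem~\ref{thm:adam}]
The bound on $h$ at the start of Appendix~\ref{app:m} does not involve $P_{i,t}$. Let $H$ bound the coordinates of $h$ and $\sqrt{q_0}$ in absolute value. Each $q_{i,t}$ is a convex combination of $q_0$ and vectors $h_{j,t'}^2$, so the eigenvalues of $P_{i,t}$ lie in $[1/(H+\tau),1/\tau]$. Theorem~\ref{thm:kl} applies.
\end{proof}

\section{On the Sampling Rule in FGDRO-CVaR}
We use two standard facts about martingale differences $X_j$. The Azuma--Hoeffding inequality states that if $|X_j|\le b_j$ for constants $b_j$, then $\Pr(|\sum_jX_j|\ge\mu)\le2\exp(-\mu^2/(2\sum_jb_j^2))$. Kolmogorov's inequality states that $\Pr(\max_t|\sum_{j\le t}X_j|\ge\mu)\le\mu^{-2}\sum_j\E X_j^2$.

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Write $\beta=\beta_1$ and $\mu=\min\{1/100,\,c_2c_3/300\}$, so that $\beta I\ge300\mu$. Both $\beta I$ and $\beta^2T$ are bounded in $R$. We can therefore fix $\theta\in(0,0.1]$ with
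\[
4\theta^2\beta I\le0.01,\qquad 1600\,\theta^4\beta^2T\le1/4.
\]
Throughout, $R$ is large.

\emph{The instance.} Let $N=2$, $K=1$, $w\in\mathbb R$ and $w_0=0$. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(w)=\min\{1,(3-|w|)_+\}$. Both clients have the loss $\ell(w;z)=\theta z\varphi(w)$, where $z\in\{1,-4\}$ has mean $-\mu$. Assumption~\ref{as:cvar} holds with the stated constants, since $4\theta\le1$, $|\ell|\le1$, $F(x_0)=0$ and $F\ge\ell_1/2$.

For $|w|<2$ we have $F(w,s)=(-\theta\mu w-s)_++s/2$. Its subgradients have the form $(-a\theta\mu,\frac12-a)$ with $a\in[0,1]$, and their norms are at least $\theta\mu/4$. Take $\epsilon_0=\theta\mu/5$. It suffices to show that, with probability at least $1/2$, every iterate has $|w|\le1$.

Rescale by $(y,U,S)=(\beta/\eta)(\theta w,u,s)$. Since $\eta/\beta\to0$, the bound $|y|\le1$ implies $|w|\le1$. A local step from such a point reads
\[
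U\leftarrow U+\beta(zy-U),\qquad a\in\partial(\cdot)_+(U-S),\qquad
S\leftarrow S+\beta(a-\tfrac12),\qquad y\leftarrow y-\beta\theta^2az.
\]
Stop the process after the first step, if any, that produces $|y_i|>1$ for some $i$. All statements below concern the stopped process. In it, each $y_i$ moves by at most $0.01$ during a round.

\emph{$U$ and $S$ stay small.} We have $U_{i,t}=\sum_{j\le t}\beta(1-\beta)^{t-j}z_{i,j}y_{i,j-1}$. Split $z=-\mu+(z+\mu)$. The first part contributes at most $\mu$ in absolute value. The second is a sum of martingale differences, set to zero after stopping, with $\sum_jb_j^2\le16\beta$. So $|U_{i,t}|\le2\mu$ for all $i$ and $t$, except with probability $4T\exp(-\mu^2/(32\beta))\le1/4$. A local step raises $S$ only if $S\le U$ and lowers it only if $S\ge U$, in each case by at most $\beta/2$. Hence $|S_{i,t}|\le3\mu$ on the same event.

\emph{Lower bound on $y$.} The increments of $\bar y$ are at most $4\beta\theta^2$ in absolute value. By Kolmogorov's inequality, its martingale part stays in $[-0.1,0.1]$ except with probability $1/4$. Suppose that a step starts with $\bar y<-0.1$. Then both $y_i$ are negative, so $z=-4$ gives a larger $U$ than $z=1$, and an $a$ at least as large. As $\E z<0$, the conditional mean of $az$ is nonpositive, and the drift of $\bar y$ is nonnegative. Looking back to the last time at which $\bar y\ge-0.1$, we obtain $\bar y\ge-0.1-0.01-0.2$ at all times. Thus $y_i\ge-0.33$.

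\emph{Upper bound on $y$.} We claim that every round starts with $y\le0.21$, so that always $y_i\le0.22$. It is enough to show that both $y_i$ decrease over any round that starts in $[0.2,0.21]$.

During such a round, $y_i\in[0.19,0.22]$. So $z=1$ raises $U$ by at most $\beta/4$, and $z=-4$ lowers it by more than $\beta/2$. Let $Q=U-S$. Distinguishing whether the updated $U$ exceeds the old $S$, we see that each step gives
\[
Q_{\rm new}\le\max\{Q-\beta/4,\ \beta/2\}.
\]
Initially $Q\le5\mu$. After $n=\lceil20\mu/\beta\rceil\le21\mu/\beta$ steps, we therefore have $Q\le\beta/2$ for the rest of the round. From then on $z=-4$ forces $a=0$, so $az=a$. In the first $n$ steps, $az\ge a-5$. Also, $\beta\sum(a-\frac12)$ is the change in $S$ over the round, which is at least $-6\mu$. Summing over the round,
\[
\beta\sum az\ \ge\ \beta\sum a-5\beta n\ \ge\ \frac{\beta I}2-111\mu\ >\ 0.
\]
Hence $y_i$ decreases, as claimed.

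With probability at least $1/2$, all $y_i$ thus remain in $[-0.33,0.22]$, and the process is never stopped.
\end{proof}

\end{document}
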